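# Detailed Balance Is Necessary: Which Comparison Models Can Be Ranked through Intermediaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In most ranking problems, most pairs of items never meet. They are ordered through chains of intermediaries, each of which is observed only a few times. Under the Bradley–Terry–Luce (BTL) model, the Rank Centrality algorithm of Negahban, Oh and Shah relays such evidence by means of a detailed balance equation. We ask whether that equation is a convenience or a necessity.

We answer this question for every analytic comparison model with one score per item, without assuming that outcomes depend on score differences. With $k$ comparisons per pair, define the *reach* of a model as the largest $L$ such that many chains of length $L$ between two items allow consistent estimation of one score from the other. Only three behaviors occur: the reach is $1$ for all $k$, it is of order $\log k$, or it is infinite for all large $k$. The Thurstone model is of the first kind, and BTL observed through best-of-three winners is of the second. The reach exceeds $2+2\log_2k$ if and only if the model satisfies a $2\times2$ matrix form of detailed balance, and it is then infinite.

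For difference models whose noise has a finite mean, this condition is exactly the detailed balance of Rank Centrality with reweighted win counts. The same condition decides whether the Cramér–Rao rate is attainable on a family of graphs of maximum degree three.

## 1. Introduction

Rank aggregation rests on indirect evidence. Two chess players from different countries are compared through their opponents and their opponents' opponents. Two products are compared through the other products with which each was displayed. The scores of these intermediaries are unknown, and typically each appears in too few comparisons to be estimated well. Small systematic errors can therefore survive averaging over many chains, and they can accumulate along each one.

Negahban, Oh and Shah (2017) built Rank Centrality on a relation that has no such error. Under the BTL model with weights $w_i$, the fraction $a_{ij}$ of comparisons that $i$ loses to $j$ satisfies

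$$w_i\,\mathbb E[a_{ij}]=w_j\,\mathbb E[a_{ji}] \tag{1}$$

for any number of comparisons. They also raised the question of when a given ranking algorithm ought to be used, and recommended theirs whenever BTL is plausible.

In this paper we study the converse. Our goal is to determine (a) for which models *any* algorithm can relay information through sparsely observed items, (b) how far the information travels in the other models, and (c) whether any mechanism other than (1) exists.

**Related work.** Estimation under BTL is now well understood when each item is compared many times. Chen, Fan, Ma and Wang (2019) proved optimal entrywise bounds on random graphs. Hendrickx, Olshevsky and Saligrama (2019) and Chen (2023) tied the error on general graphs to effective resistance. Han, Luo and Xu (2026) and Yang and Ma (2026) cover all graphs whose algebraic connectivity exceeds a power of the logarithm of the number of items. Results for wider classes of models, such as Shah et al. (2016) and Han, Tang and Xu (2024), treat BTL and Thurstone alike.

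BTL has many axiomatic characterizations (Luce 1959, Yellott 1977), surveyed by Hamilton, Tawn and Firth (2023). They begin from a structural postulate, such as the choice axiom or the sufficiency of win counts. We assume only that a consistent estimator exists.

The closest work concerns the incidental parameter problem of Neyman and Scott (1948) in panel data. Chamberlain (2010) showed that, with two binary observations per individual and bounded regressors, identification forces the logistic law. In our terms this corresponds to a difference model with $k=1$ and $L=2$. Johnson (2004) and Davezies, D'Haultfœuille and Mugnier (2023) studied non-logistic families that are identified with more observations. The link between identification and moment identities, which is our Lemma 1, comes from this literature; see also Bonhomme (2012). We know of no earlier classification for general $k$, for chains of unknown scores, or without additive structure.

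**Our contributions.** Theorem 1 shows that a model either satisfies a matrix form of (1), or has reach at most $2+2\log_2k$. In the first case a simple estimator works for chains of every length. In the second, different scores can produce *identical* distributions of the data, however many chains are observed.

Theorem 2 gives the order of the reach for every model. Theorem 3 shows that, for difference models, the matrix condition is the detailed balance of Rank Centrality. Theorem 4 carries the dichotomy to graphs in which every item has a bounded number of comparisons.

The main step is a rigidity argument. A consistent estimator forces a polynomial relation, of degree at most $k$ in each variable, among the win probabilities along a chain. We show that these degrees are multiplicative over the links. In a long chain some link must therefore have degree one in both directions, and such a link acts on scores by a Möbius transformation. The theme that algebraic coincidences come from groups is familiar from Elekes and Szabó (2012), and degree growth is used to detect structure by Bellon and Viallet (1999). Our proof needs only elementary field theory.

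**Organization.** Section 2 sets up the problem and describes the estimator. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $C,C'$ for constants that may change between lines. Analytic means real analytic. We often use that the polynomials in $p$ of degree at most $k$ are exactly the functions $\mathbb E[g(X)]$ with $X\sim\mathrm{Bin}(k,p)$.

## 2. Model, Problem Statement and Algorithm

### 2.1. Model

**Comparison model.** Scores lie in an open interval $I\subseteq\mathbb R$. A *model* is an analytic function $K:I\times I\to(0,1)$ with

$$K(x,y)+K(y,x)=1,\qquad \partial_xK>0 .$$

An item with score $x$ beats an item with score $y$ with probability $K(x,y)$, independently across comparisons. The model is known to the algorithm.

A *difference model* has $I=\mathbb R$ and $K(x,y)=F(x-y)$, where $F$ is a distribution function with finite mean. BTL corresponds to the logistic $F$, and Thurstone to the normal distribution function $\Phi$.

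**Sampling model.** A target item with unknown score $t$ is joined to a reference item with known score $s$ by $m$ internally disjoint chains of length $L$. The scores along a chain are $t=x_0,x_1,\dots,x_L=s$. Each adjacent pair is compared $k$ times, so we observe

$$X_i\sim\mathrm{Bin}(k,p_i),\qquad p_i=K(x_{i-1},x_i),\qquad i=1,\dots,L .$$

The interior scores are unknown and may differ from chain to chain. In a difference model, knowing $s$ only fixes the origin.

### 2.2. Reach

Call the length $L$ *transparent* if there are compact intervals $J_0,\dots,J_L\subset I$ of positive length, and estimators $\hat t_m$, such that

$$\sup\ \mathbb E|\hat t_m-t|\to0\qquad(m\to\infty).$$

The supremum is over all scores with $x_i\in J_i$ on every chain. The *reach* $\ell(k)$ is the supremum of the transparent lengths. Length one is always transparent.

This requirement is weak, since the intervals may be chosen anywhere and may be arbitrarily short. That makes our upper bounds on the reach stronger.

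### 2.3. Balanced models and the estimator

**Definition.** A model is *$k$-balanced* if there are a nonconstant analytic map $v$ from $I$ to the unit circle in $\mathbb R^2$, and a real $2\times2$ matrix $T(p)$ of polynomials of degree at most $k$, such that

$$T\big(K(x,y)\big)\,v(y)=\lambda(x,y)\,v(x),\qquad \lambda(x,y)>0, \tag{2}$$

for all $x,y\in I$. It is *balanced* if it is $k$-balanced for some $k$.

For BTL, take $v(x)\propto(e^x,1)^T$ and $T(p)=\mathrm{diag}(p,1-p)$. Then (2) is (1).

Given (2), choose matrices $A(0),\dots,A(k)$ with $T(p)=\mathbb E[A(X)]$ for $X\sim\mathrm{Bin}(k,p)$.

> **Chain estimator**
>
> **Input:** the counts $X_i^{(r)}$ on chains $r=1,\dots,m$, and the score $s$.
>
> 1. Compute $z=\frac1m\sum_{r}A(X^{(r)}_1)\cdots A(X^{(r)}_L)\,v(s)$.
> 2. Return $\hat v=z/\|z\|$, or any unit vector if $z=0$.

For BTL, this multiplies the Rank Centrality edge weights along each chain in each direction, sums over chains, and takes the ratio. For $L=2$ it is the estimator of Mantel and Haenszel (1959).

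## 3. Main Results

### 3.1. Balance is necessary and sufficient

**Theorem 1.** *Fix a model $K$ and an integer $k\ge1$.*

*(a) If $K$ is $k$-balanced, then $\ell(k)=\infty$. The derivative of $v$ never vanishes, and for every compact interval $J\subset I$ there is $C$ such that, whenever all scores lie in $J$,*

$$\mathbb E\|\hat v-v(t)\|^2\le C^L/m .$$

*(b) If $K$ is not $k$-balanced, then $\ell(k)\le2+2\log_2k$. More precisely, take any $L>2+2\log_2k$, any $(t,s)\in I^2$ and any nonempty open $U\subseteq I^{L-1}$. For all $(t',s')$ in a neighborhood of $(t,s)$ there is a distribution $\mu_{t',s'}$ on $U$ with the following property. When a chain has end scores $t',s'$ and interior scores drawn from $\mu_{t',s'}$, the law of its outcomes does not depend on $(t',s')$.*

In (b) we may draw the interior scores independently for each chain. Even infinitely many chains then fail to distinguish nearby values of $t$. This holds at every pair of end scores, and it persists when the interior scores are known to any fixed precision.

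### 3.2. The three regimes

Call $K$ *algebraic* if there are a nonconstant analytic function $\varphi$ on $I$ and a nonzero polynomial $R$ with $R(\varphi(x),\varphi(y),K(x,y))=0$ for all $x,y$.

**Theorem 2.** *Every model falls in exactly one of the following cases.*

1. *$K$ is not algebraic. Then $\ell(k)=1$ for all $k$.*
2. *$K$ is algebraic but not balanced. Then, for some $d\ge2$ and all $k$,*
$$\lfloor\log_dk\rfloor\le\ell(k)\le2+2\log_2k .$$
3. *$K$ is balanced. Then $\ell(k)=\infty$ for all large $k$.*

In particular, no model has a reach that grows like $\log\log k$, or like a power of $k$.

### 3.3. Difference models and Rank Centrality

Let $X_{ij}$ be the number of the $k$ comparisons between $i$ and $j$ that $i$ loses.

**Theorem 3.** *A difference model $F$ has $\ell(k)=\infty$ if and only if*

$$F^{-1}(p)=\frac1c\log\frac{a(p)}{a(1-p)} \tag{3}$$

*for some $c>0$ and some polynomial $a$ of degree at most $k$ that is positive on $(0,1)$. Writing $a(p)=\mathbb E[g(X)]$ and $w_i=e^{cx_i}$, condition (3) reads*

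$$w_i\,\mathbb E[g(X_{ij})]=w_j\,\mathbb E[g(X_{ji})] .$$

*For $k=1$, the only such model is BTL, up to the scale of the scores.*

So if any algorithm can relay information over arbitrarily long chains, then some reweighting $g$ of the win counts makes the expected Rank Centrality walk reversible, with stationary distribution proportional to $w$.

The following examples are verified in Section 4.4.

| Model | Reach |
|---|---|
| Thurstone | $1$ for all $k$ |
| BTL, where each recorded comparison is the winner of a best-of-three series | $\Theta(\log k)$ |
| BTL, with or without outcomes flipped at a known rate below $1/2$ | $\infty$ for $k\ge1$ |
| $K=(1+u)/2$, where $x-y=u+u^3(x+y)$ and $x,y>0$ | $\infty$ for $k\ge3$ |

The last model is not a function of score differences on any scale. Hence the matrix form of (2) is needed in Theorem 1.

### 3.4. Bounded degree and the Cramér–Rao bound

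So far the two end items have many comparisons. We now turn to graphs in which every item has few. For a graph $H$, let $H^{(L)}$ be obtained by replacing each edge with a chain of length $L$. Each edge of a comparison graph carries $k$ comparisons. Call scores *admissible* if they differ by at most $2$ across each edge.

**Theorem 4.** *Let $F$ be a difference model.*

*(a) Suppose $F$ is not $k$-balanced and $L>2+2\log_2k$. There is $\varepsilon>0$ such that the following holds for every graph $H$. Any assignment of scores to $H$ that changes by at most $\varepsilon$ across each edge has a random admissible extension to $H^{(L)}$ under which the law of the data does not depend on the assignment.*

*(b) Suppose $F$ is balanced. There is $C=C(F)$ such that, for every graph, every $k\ge C$ and every two vertices, some estimator of their score difference $\Delta$ satisfies*

$$\mathbb P(|\hat\Delta-\Delta|>\eta)\le\frac C\eta\Big(\mathbb E\big[(1+C/k)^{|\gamma\cap\gamma'|}\big]-1\Big)^{1/2}$$

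*for all admissible scores and all $\eta\in(0,1]$. Here $\gamma,\gamma'$ are independent samples from any distribution on simple paths between the two vertices, and $|\gamma\cap\gamma'|$ counts common edges.*

Let $H_h$ consist of two complete binary trees of depth $h$ with corresponding leaves identified, and let $\Delta$ be the score difference of the two roots. The graph $H_h^{(L)}$ has maximum degree three. The Fisher information is a graph Laplacian with edge weights of order $k$, so the Cramér–Rao bound for $\Delta$ is an effective resistance. It is of order $L/k$, uniformly in $h$.

**Corollary 1.** *If $F$ is balanced and $L/k$ is small enough, then on every $H_h^{(L)}$, for admissible scores and $\eta\in(0,1]$,*

$$\mathbb P(|\hat\Delta-\Delta|>\eta)\le C\eta^{-1}\sqrt{L/k}.$$

*If $F$ is not balanced, take any $k$, any $B>0$, $L=\lfloor2\log_2k\rfloor+3$ and $h$ large enough. Then no test distinguishes $\Delta=B$ from $\Delta=-B$ better than a coin toss, in the worst case over admissible scores.*

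### 3.5. Discussion of results

In the second half of Corollary 1, the Cramér–Rao bound is $O(\log k/k)$ as $k$ grows, yet even the order of the two roots cannot be learned. A guarantee that holds on all graphs and depends only on effective resistance is therefore impossible for every difference model outside (3). This is consistent with the known results for general models, in which either the number of comparisons per item grows or the error bound involves the spectral gap.

## 4. Proofs

### 4.1. Proof of Theorem 1

An *identity at $(t,s)$* is a nonzero real polynomial $P(p_1,\dots,p_L)$, of degree at most $k$ in each variable, that vanishes for all interior scores when $x_0=t$ and $x_L=s$. Part (b) follows from two lemmas.

**Lemma 1.** *Let $L\ge2$. If there is no identity at $(t,s)$, then distributions $\mu_{t',s'}$ as in Theorem 1(b) exist for every nonempty open $U$.*

**Lemma 2.** *If there is an identity at some $(t,s)$ and $2^{L-2}>k^2$, then $K$ is $k$-balanced.*

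*Proof of Theorem 1.* (b) By Lemma 2 there is no identity, so Lemma 1 provides the distributions. Given intervals $J_0,\dots,J_L$, take $t$ in the interior of $J_0$, $s\in J_L$ and $U\subset J_1\times\dots\times J_{L-1}$. Then $t$ and a nearby $t'\ne t$ give the same law of the data for every $m$. The worst-case error is therefore at least $|t-t'|/2$, and $L$ is not transparent.

(a) By independence and (2), $\mathbb Ez=\bar\lambda\,v(t)$ with $\bar\lambda\ge(\min_{J\times J}\lambda)^L$. Also $\mathbb E\|z-\mathbb Ez\|^2\le\max_j\|A(j)\|^{2L}/m$. The error bound follows from $\|\hat v-v(t)\|\le2\|z-\mathbb Ez\|/\bar\lambda$.

The level curve of $K$ through any point $(x_*,y_*)$ is locally a graph $x=\xi(y)$ with $\xi'>0$. Along it $T$ is constant and $v(\xi(y))=Tv(y)/\|Tv(y)\|$. Thus $v'(y_*)=0$ would force $v'(x_*)=0$ for every $x_*$, although $v$ is nonconstant. So $v'$ never vanishes, $v$ has a Lipschitz inverse on short intervals, and every length is transparent. ∎

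#### 4.1.1. Proof of Lemma 1

Let $N=(k+1)^L$, and let $Q_{t,s}(x)\in\mathbb R^N$ be the law of $(X_1,\dots,X_L)$ given interior scores $x$. Its coordinates form a basis of the polynomials of degree at most $k$ in each $p_i$.

Suppose the vectors $Q_{t,s}(x)$, $x\in U$, did not span $\mathbb R^N$. Then a nonzero polynomial of this kind would vanish on $U$, and by analyticity on $I^{L-1}$. It would be an identity.

Hence there are $x^1,\dots,x^N\in U$ whose laws form a basis. Let $\bar Q$ be their average. For $(t',s')$ near $(t,s)$, the system

$$\textstyle\sum_j\mu_j\,Q_{t',s'}(x^j)=\bar Q$$

has a solution close to $(1/N,\dots,1/N)$, which is therefore positive. Summing coordinates gives $\sum_j\mu_j=1$. Let $\mu_{t',s'}$ put mass $\mu_j$ on $x^j$. ∎

#### 4.1.2. Proof of Lemma 2

All fields below lie in the field $\mathcal M$ of quotients of analytic functions of $(x_1,\dots,x_{L-1})\in I^{L-1}$. We write $\partial_j=\partial/\partial x_j$, and $BB'$ for the field generated by $B$ and $B'$. Say that $B$ is *closed* in $B'\supseteq B$ if it contains every element of $B'$ that is algebraic over $B$. This relation is transitive.

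We use the following standard facts about fields of characteristic zero; see Lang (2002, Chapter VIII).

- **(F1)** Let a derivation $D$ map $B$ into itself, and let $g$ be algebraic over $B$. Then $D$ maps $B(g)$ into itself. If $D$ annihilates $B$, then $Dg=0$. If $Dg=0$, then $D$ annihilates the coefficients of the minimal polynomial of $g$. All three follow by differentiating that polynomial.
- **(F2)** If $B$ is closed in $B'$, an element algebraic over $B$ has the same minimal polynomial over $B$ and over $B'$.
- **(F3)** If $B$ is closed in $B'$, and $B''$ is linearly disjoint from $B'$ over $B$, then $B''$ is closed in $B'B''$. We apply this in two cases: $B''=B(p)$ with $p$ transcendental over $B'$, and $B''=BB_0$ where $B_0$ and $B'$ consist of functions of disjoint sets of variables.
- **(F4)** Subextensions of finitely generated extensions are finitely generated. A field between $\mathbb R$ and $\mathbb R(z)$ is generated by one element (Lüroth's theorem). Two generators of a rational function field $B(z)$ are related by a Möbius transformation over $B$.

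Let $E=\mathbb R(p_1,\dots,p_L)$. Any $L-1$ of the $p_j$ are local coordinates on $I^{L-1}$. Indeed, if $p_i$ is omitted, the others determine $x_1,\dots,x_{i-1}$ successively from the left and $x_{L-1},\dots,x_i$ successively from the right, with nonzero Jacobian. So any $L-1$ of them are algebraically independent. The identity then shows that $E$ has transcendence degree $L-1$ and

$$[E:\mathbb R(p_j:j\ne i)]\le k\qquad\text{for every }i. \tag{4}$$

**Step 1: $E$ contains a nonconstant function of each score.** For $1\le i\le L-1$, let $V_i$ be the field of elements of $E$ that depend only on $x_i$, that is, those annihilated by all $\partial_j$ with $j\ne i$. By (F1), $V_i$ is closed in $E$. We claim that $V_i\neq\mathbb R$.

The derivation $D_j=(\partial_jp_j)^{-1}\partial_j$ sends $p_j$ to $1$, and sends $p_l$ to $0$ for $l\notin\{j,j+1\}$. It thus preserves $\mathbb R(p_l:l\ne j+1)$. By (4) and (F1), it preserves $E$.

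Freeze $x_1,\dots,x_{i-1}$ at values $x^\circ_1,\dots,x^\circ_{i-1}$ for which $P(p_1^\circ,\dots,p_{i-1}^\circ,\cdot)$ is not the zero polynomial, and let $x_0^\circ=t$. This is possible because $(p_1,\dots,p_{i-1})$ ranges over an open set. The nonconstant function $u=K(x^\circ_{i-1},x_i)$ satisfies

$$P(p_1^\circ,\dots,p_{i-1}^\circ,u,p_{i+1},\dots,p_L)=0 .$$

Since $p_{i+1},\dots,p_L$ are algebraically independent, $u$ is algebraic over $E$. For $j\ne i$ we have $D_ju=0$. By (F1), the coefficients of the minimal polynomial of $u$ over $E$ lie in $V_i$. They are not all constant, since $u$ is not. This proves the claim.

Pick nonconstant $f_i\in V_i$. These form a transcendence basis of $E$. Applying (F1) to the derivations $\partial/\partial f_j=(\partial_jf_j)^{-1}\partial_j$ shows that each $g\in E$ is algebraic over $\mathbb R(f_j:\partial_jg\ne0)$. Therefore, for $2\le i\le L-1$, the field

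$$S_i=V_{i-1}V_i(p_i)$$

is finitely generated and has transcendence degree two. Any two of $f_{i-1},f_i,p_i$ are algebraically independent, so the following degrees are finite:

$$\alpha_i=[S_i:V_{i-1}(p_i)],\qquad\beta_i=[S_i:V_i(p_i)],\qquad\delta_i=[S_i:V_{i-1}V_i].$$

**Step 2: degrees multiply along the chain.** Define

$$E_i=V_1\cdots V_i(p_1,\dots,p_i),\qquad E_i'=V_i\cdots V_{L-1}(p_{i+1},\dots,p_L).$$

Elements of $E_i$ depend only on $x_1,\dots,x_i$. Elements of $E'_i$ depend only on $x_i,\dots,x_{L-1}$.

Let $2\le i\le L-1$. Since $\partial_ip_i\ne0$, the function $p_i$ is transcendental over $E_{i-1}$. The field $V_{i-1}$ is closed in $E_{i-1}$, so by (F3), $V_{i-1}(p_i)$ is closed in $E_{i-1}(p_i)$. Applying (F2) to a primitive element of $S_i$ over $V_{i-1}(p_i)$ gives $[E_i:E_{i-1}(p_i)]=\alpha_i$. Hence

$$[E_i:\mathbb R(p_1,\dots,p_i)]=\alpha_i\,[E_{i-1}:\mathbb R(p_1,\dots,p_{i-1})].$$

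As $E_{L-1}\subseteq E$, inequality (4) gives $\prod_i\alpha_i\le k$. The same argument from the other end gives $\prod_i\beta_i\le k$. There are $L-2$ indices and $2^{L-2}>k^2$, so

$$\alpha_i=\beta_i=1\quad\text{for some } i.$$

Fix this $i$. By (F3), $V_{i-1}V_i$ is closed in $V_{i-1}E_i'$, which in turn is closed in $E_{i-1}E_i'$. The last field contains every $p_j$ with $j\ne i$, so by (4), $p_i$ has degree at most $k$ over it. By (F2), $\delta_i\le k$.

**Step 3: a link of degree one is a Möbius map.** Write $x=x_{i-1}$, $y=x_i$ and $p=K(x,y)$. Step 2 gives $V_{i-1}(p)=V_i(p)$.

Each of finitely many generators of $V_i$ is thus a rational function of $p$ with coefficients depending on $x$. Choose a value $x^\circ$ at which all these coefficients are finite and no denominator becomes the zero polynomial. Substituting it shows that $V_i\subseteq\mathbb R(K(x^\circ,y))$. By (F4), $V_i=\mathbb R(\psi(y))$ for some $\psi$. Likewise $V_{i-1}=\mathbb R(\varphi(x))$.

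Now $\varphi$ and $\psi$ generate the same rational function field over $\mathbb R(p)$. By (F4), there is a $2\times2$ polynomial matrix $M(p)$, whose entries have no common factor and whose determinant is not identically zero, such that

$$(\varphi,1)\,M(p)\,(\psi,1)^T=0 .$$

As a polynomial in $\varphi,\psi,p$, the left side is irreducible. A factor involving only $p$ is excluded by the choice of $M$, and any other factorization would force $\det M\equiv0$. By Gauss's lemma it is, up to a scalar, the minimal polynomial of $p$ over $\mathbb R(\varphi,\psi)$. So $M$ has degree $\delta_i\le k$.

**Step 4: from the Möbius map to (2).** The functions $\varphi$ and $\psi$ extend to analytic maps from $I$ to the real projective line. Lift them to analytic unit vectors $v$ and $\tilde v$. Then

$$v(x)^TM(K(x,y))\,\tilde v(y)=0\qquad\text{for all }x,y\in I. \tag{5}$$

We check that $M(p_*)$ is invertible for each value $p_*$ of $K$. It is nonzero because the entries have no common factor. If it had rank one, say $M(p_*)=b_1b_2^T$, then $(b_1^Tv(x))(b_2^T\tilde v(y))$ would vanish on the curve $K=p_*$. This curve is locally an analytic graph over each axis. One factor would then vanish identically, making $v$ or $\tilde v$ constant, which is false.

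Let $O$ be rotation by a right angle. Taking $x=y$ in (5) shows that $\tilde v(y)$ is a nonzero multiple of $M(1/2)^{-1}Ov(y)$. Set

$$T(p)=O^TM(p)M(1/2)^{-1}O .$$

By (5), $T(K(x,y))v(y)=\lambda(x,y)v(x)$, where $\lambda$ is continuous and never zero. Since $\lambda(x,x)=1$, it is positive everywhere. ∎

### 4.2. Proof of Theorem 2

By Theorem 1, two claims remain. They also show that the three cases are exclusive.

**If some $L\ge2$ is transparent, then $K$ is algebraic.** Fix $t$ in the interior of $J_0$ and put $\varphi(x)=K(t,x)$. By Lemma 1, there is an identity at $(t,s)$ for every $s\in J_L$. If $L=2$, let $y=s$. If $L>2$, let $y=x_2$ and freeze $x_2,\dots,x_{L-1}$ at values where the identity does not become the zero polynomial. In either case the functions

$$x\mapsto\varphi(x)^iK(x,y)^j,\qquad0\le i,j\le k, \tag{6}$$

are linearly dependent for all $y$ in an open set. Dependence is expressed by determinants that are analytic in $y$, so it holds for every $y$. Thus each function $K(\cdot,y)$ is algebraic over $\mathbb R(\varphi)$. So is each $K(x,\cdot)=1-K(\cdot,x)$.

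Let $r$ be the largest rank of the family (6) as $y$ varies. Choose $r$ of the functions and points $x^1,\dots,x^r$ whose evaluation determinant is not identically zero in $y$. Adjoin one more function and a variable point $x$. The enlarged determinant vanishes identically.

Expanding it along the row of $x$ gives a nontrivial polynomial relation between $\varphi(x)$ and $K(x,y)$. Its coefficients are polynomials in the $K(x^l,y)$, which are algebraic over $\mathbb R(\varphi(y))$. Since $\varphi(x)$ is transcendental over the functions of $y$, it follows that $K(x,y)$ is algebraic over $\mathbb R(\varphi(x),\varphi(y))$.

**If $K$ is algebraic, then $L$ is transparent whenever $k\ge d^L$.** Here we take $R$ irreducible, with degree at most $d\ge2$ in each variable. Regard $x_0,\dots,x_L$ as variables and put $u_i=\varphi(x_i)$. Any two of $u_{i-1},u_i,p_i$ are algebraically independent, so each has degree at most $d$ over the other two.

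Any $L+1$ of the $L+2$ functions $u_0,u_L,p_1,\dots,p_L$ are local coordinates at a generic point. Solving for $u_1,\dots,u_{i-1}$ from the left, for $u_{L-1},\dots,u_i$ from the right, and then for $p_i$, we see that $p_i$ has degree at most $d^L$ over the other $L+1$. The relations among the $L+2$ functions are therefore generated by one irreducible polynomial $P(u_0,u_L,p)$. It involves every variable and has degree at most $d^L$ in each $p_i$.

Since $\partial P/\partial u_0$ is not a multiple of $P$, it does not vanish for all scores. Hence we can choose short intervals $J_0,\dots,J_L$ such that $\partial_\tau P(\varphi(\tau),\varphi(s),p)$ has constant sign and modulus at least $c_0>0$, for all $\tau\in J_0$ and all scores in these intervals.

Let $\zeta(\tau)$ be the average of $P(\varphi(\tau),\varphi(s),p)$ over the $m$ chains. Then $\zeta(t)=0$ and $|\zeta(\tau)|\ge c_0|\tau-t|$. Because $k\ge d^L$, each chain gives bounded unbiased estimates of the coefficients of its polynomial in $\varphi(\tau)$. Averaging them yields $\hat\zeta$ with $\mathbb E\sup_{J_0}|\hat\zeta-\zeta|=O(m^{-1/2})$. A minimizer $\hat t$ of $|\hat\zeta|$ on $J_0$ satisfies $c_0|\hat t-t|\le2\sup_{J_0}|\hat\zeta-\zeta|$. ∎

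### 4.3. Proof of Theorem 3

If (3) holds, then (2) holds with $v(x)\propto(e^{cx},1)^T$ and $T(p)=\mathrm{diag}(a(p),a(1-p))$.

Conversely, suppose $\ell(k)=\infty$. By Theorem 1, (2) holds, and $\varphi=v_1/v_2$ is a local diffeomorphism from $\mathbb R$ to the projective line. For each $h$, equation (2) says that $\varphi(y+h)$ is the image of $\varphi(y)$ under the Möbius map of $T(F(h))$. The Schwarzian derivative of $\varphi$ is therefore translation invariant, hence constant.

It follows that $\varphi$ is a Möbius transform of $e^{cx}$, $x$ or $\tan cx$, for some $c>0$. After conjugation by a constant matrix, $T(F(h))$ is then a multiple of

$$\begin{pmatrix}e^{ch}&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&h\\0&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}\cos ch&\sin ch\\-\sin ch&\cos ch\end{pmatrix}.$$

Taking a ratio of entries, one of $e^{ch}$, $h$ and $\tan ch$ equals $R(F(h))$ for a rational function $R$ of degree at most $k$.

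The third case is impossible, because $R$ would have infinitely many zeros. In the second, $R$ has a pole at $0$ of some order $r\ge1$. Then $F(h)$ is of order $|h|^{-1/r}$ as $h\to-\infty$, which contradicts the finite mean.

So $e^{ch}=a(p)/b(p)$ for $p=F(h)$, with $a$ and $b$ coprime. The symmetry of $F$ gives $a(p)/b(p)=b(1-p)/a(1-p)$. Both sides are in lowest terms, so $b(p)$ is a constant multiple of $a(1-p)$, and evaluating at $p=1/2$ shows that the constant is $1$. Since $e^{ch}$ is never zero, $a$ has no zero in $(0,1)$, and we may take it positive. This is (3).

Letting $h\to-\infty$ gives $a(0)=0$. For $k=1$, this forces $a(p)\propto p$, so $F$ is logistic. ∎

### 4.4. The examples

*Thurstone.* If the model were algebraic, then $\Phi(x-y)$ would be algebraic over $\mathbb R(\varphi(x))$ for all $y$ outside a discrete set. So $\Phi(x-y)$ and $\Phi(x-y')$ would be algebraically dependent for some $y\ne y'$. But as $x\to-\infty$,

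$$\log\big(\Phi(x-y)^i\,\Phi(x-y')^j\big)=-\tfrac12(i+j)x^2+(iy+jy')x+O(\log|x|).$$

Any nonzero polynomial in the two functions therefore has a single dominant monomial and cannot vanish.

*Best of three.* Here $F(x)=f(e^x)$ with $f(w)=w^2(w+3)/(1+w)^3$, so the model is algebraic. If (3) held, we would have $w^c=R(f(w))$ with $R$ rational. Then $c$ is a positive integer and the equation holds for all complex $w$. But $f(0)=f(-3)$, while $0^c\ne(-3)^c$.

*BTL with flip rate $\kappa$.* Use $T(p)=\mathrm{diag}(p-\kappa,1-p-\kappa)$.

*The last model.* The defining equation has a unique root $u\in(-1,1)$. It is analytic and antisymmetric in $(x,y)$, with $\partial_xu=(1-u^3)/(1+3u^2(x+y))>0$. The equation can be rewritten as

$$\begin{pmatrix}1+u^3&u\\0&1-u^3\end{pmatrix}\begin{pmatrix}y\\1\end{pmatrix}=(1-u^3)\begin{pmatrix}x\\1\end{pmatrix},$$

which is (2). If $K$ depended only on differences on some scale, the affine maps $y\mapsto x$ for different small $u$ would commute. They do not, because their fixed points $-1/(2u^2)$ differ. ∎

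### 4.5. Proof of Theorem 4 and Corollary 1

**(a)** Apply Theorem 1(b) at $(0,0)$ with $U=(-1,1)^{L-1}$. This gives $\varepsilon\in(0,1)$ and distributions $\mu_{\Delta,0}$, for $|\Delta|\le\varepsilon$, with a common outcome law $\bar Q$. Orient the edges of $H$. For each edge $(i,j)$ independently, draw a vector from $\mu_{x_i-x_j,0}$ and add $x_j$ to its coordinates to obtain the interior scores. These scores are admissible, and the chains' outcomes are independent with law $\bar Q$.

**(b)** We combine conditioning on win counts (Andersen 1970) with a second-moment bound over random paths, in the manner of Benjamini, Pemantle and Peres (1998) and Abbe et al. (2018).

*Reduction to BTL outcomes.* A polynomial positive on $(0,1)$ is a nonnegative combination of the $p^j(1-p)^{k_1-j}$ for some $k_1$ (Pólya and Szegő 1976, Part VI). After rescaling $a$ in (3), we may thus write $a(p)=\mathbb E[g(X)]$ with $X\sim\mathrm{Bin}(k_1,p)$ and $0\le g\le1/2$.

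Split the comparisons on each edge into $r=\lfloor k/k_1\rfloor$ blocks of size $k_1$. If $i$ wins $X$ comparisons of a block against $j$, award the block to $i$ with probability $g(X)$, to $j$ with probability $g(k_1-X)$, and otherwise to neither. The two award probabilities $q_i,q_j$ are bounded below for admissible scores, and $q_i/q_j=w_i/w_j$.

*The estimator.* Label the two vertices $0$ and $1$, with $\Delta=x_1-x_0$, and let $e=e_1-e_0$ be the difference of their coordinate vectors. Let $n$ list the number of awarded blocks on each edge, and let $W$ list the number won by each vertex. Let $N(n,W)$ count the ways of assigning winners to the awarded blocks with totals $W$.

Given $n$, the probability of $W$ is proportional to $N(n,W)\prod_iw_i^{W_i}$. Define

$$\hat\Delta=\frac1c\log\frac{N(n,W)}{N(n,W+e)},\qquad Z=e^{c(\Delta-\hat\Delta)}=\frac{\mathbb P(n,W+e)}{\mathbb P(n,W)},$$

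allowing $\hat\Delta=\infty$. Then $\mathbb E|Z-1|\le2\tau$, where $\tau$ is the total variation distance between the laws of $(n,W)$ and $(n,W+e)$. By Markov's inequality,

$$\mathbb P(|\hat\Delta-\Delta|>\eta)\le C\tau/\eta. \tag{7}$$

*One edge.* Let $\pi$ be the law of the pair $z=(z_i,z_j)$ of blocks won on an edge. Let $\sigma z=(z_i-1,z_j+1)$, and put

$$Y=\frac{\pi(\sigma z)}{\pi(z)}=\frac{z_iq_j}{(z_j+1)q_i},\qquad\rho=\mathbb E\sqrt Y .$$

We have $\mathbb EY=\mathbb P(z_j\ge1)=1-O(1/r)$. We also have $\mathbb E(Y-1)^2=O(1/r)$. Indeed, $z_iq_j-(z_j+1)q_i$ has second moment $O(r)$, and $z_j\ge rq_j/2$ outside an exponentially unlikely event on which $Y=O(r)$. Since $\sqrt Y\ge1+\frac12(Y-1)-\frac12(Y-1)^2$, we get $\rho^{-2}\le1+C/k$ for $k\ge C$.

Give the pair $(z,\sigma z)$ probability $\sqrt{\pi(z)\pi(\sigma z)}/\rho$. Each marginal of this coupling has a density with respect to $\pi$ of mean $1$ and second moment at most $\rho^{-2}$.

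*Averaging over paths.* Draw $\gamma$, oriented from $0$ to $1$. Use the coupling independently on its edges. On every other edge use one sample from that edge's law for both copies. The two resulting configurations have the same $n$, and their totals differ by $e$.

Given $\gamma$, the density of either configuration with respect to the true law is a product over the edges of $\gamma$. By independence across edges and Cauchy–Schwarz on common edges, the density averaged over $\gamma$ has variance at most

$$\chi=\mathbb E\big[(1+C/k)^{|\gamma\cap\gamma'|}\big]-1 .$$

Each configuration is thus within total variation $\sqrt\chi/2$ of the true law. Hence $\tau\le\sqrt\chi$, and (7) proves (b). ∎

*Proof of Corollary 1.* Let $\gamma$ be the shortest path between the roots through a uniformly chosen leaf. Then $|\gamma\cap\gamma'|=2LG$, where $\mathbb P(G\ge j)\le2^{-j}$. So $\chi\le C'L/k$ when $L/k$ is small, and Theorem 4(b) gives the first claim.

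For the second, let the scores on $H_h$ be a linear function of the distance from one root, with slope $\pm B/(2h)$. Apply Theorem 4(a) with $h\ge B/(2\varepsilon)$. ∎

## 5. Discussion

Rank Centrality was derived from a special property of the BTL model. We have shown that this property, in the form (2), is forced on any analytic model in which a fixed number of comparisons per pair can relay a score along chains of arbitrary length. In all other models the reach is logarithmic in $k$, or equal to one.

The impossibility statements are worst-case over the scores of the intermediaries. They also cover intermediaries drawn independently across chains from an unknown joint distribution, but not from a known one. We have not quantified how quickly the set of indistinguishable scores shrinks as $k$ grows. The constant $C^L$ in Theorem 1 is not optimized, and we make no claim about the running time of the estimator in Theorem 4(b).

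Two classification problems remain open. One is to treat outcomes with ties or margins of victory. The other is to decide which unbalanced models can be ranked on graphs with many short cycles, where relations among win probabilities need not come from chains.
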